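# How Much Noise Can Decentralized Anti-coordination Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical agents can learn to share a channel by observing a common random signal and finding, through collisions and back-off, one transmitter for each of its values. Cigler and Faltings proved that this procedure reaches an efficient and nearly fair correlated equilibrium. Their simulations suggested that it also withstands errors in reading the signal. What happens when each of $N$ agents reads a random value with probability $\varepsilon$?

We show that on one channel the algorithm has a phase transition at a noise level of order $1/N$. For a large population and back-off probability $\frac12$, the throughput settles at approximately $\min\{1,\,0.541/(N\varepsilon)\}$ and stays there for a super-polynomial time. We give the exact constant for every back-off probability. The loss is caused by learning itself: fixed strategies achieve a throughput of at least $1-2\varepsilon$.

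We also show that any positive noise eventually destroys fairness, because the agents end in a pure-strategy Nash equilibrium that ignores the signal. With one channel and $K$ signal values, this takes $\Theta(K^2)$ steps for two agents and exponentially many steps for three or more.

## 1. Introduction

Agents who share a radio channel have to take turns. If they are identical and cannot exchange messages, they need another way to decide whose turn it is. Cigler and Faltings (2013) let them observe a random signal with $K$ values. Each agent keeps a table of the values for which she transmits. After a collision she gives up the current value with probability $p$, and when she finds the channel free she claims it. Before long, every value has exactly one owner.

The analysis of this algorithm assumes that everyone reads the same value. Cigler and Faltings simulated reading errors with 32 agents and concluded that the algorithm is robust to them. Does this hold for larger populations, and for longer runs?

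Consider two agents and two values, where the first agent owns value 0 and the second owns value 1. If the signal is 0 and the second agent reads 1, they collide. One slot is lost, which is a small price. But each agent may also erase a correct entry from her table.

In a large population, such erasures feed each other. When a value without an owner comes up, the channel is silent and nearly all $N$ agents claim that value. We call this a *restart*. Suppose that on average $a$ agents misread the signal in each step, and that a fraction $\theta$ of the values have a single owner. Informally, one restart causes further restarts in three ways:

- The contest among the claimants produces a winner only with some probability $h(N)$. Otherwise it restarts.
- Each of the $N$ claims survives about $1/p$ occurrences of its value, and so is used by mistake about $a/(Np)$ times. Each mistake evicts the owner of another value with probability $p\theta$. This gives $a\theta$ restarts.
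- During the silence, about $a$ agents claim the wrong value. A contest between such an agent and an owner ends with no winner with probability $\beta=p/(2-p)$. This gives $\beta a\theta$ restarts.

The total equals one when $a\theta=(1-p/2)h(N)$. We will prove that this balance determines the throughput.

Our contributions are these:

- We determine the asymptotic throughput on one channel for all noise levels $\varepsilon\le\frac12$. It is $\min\{1,\ (1-p/2)h(N)/(N\varepsilon)\}$. For every fixed $p$, the threshold is therefore less than one misreading per step in the entire population.
- We show that, for any number $C$ of channels and any positive noise, $C$ agents eventually keep the channels forever.
- For one channel, we show that two agents reach this outcome after exactly $K^2/(2p(1-p))$ collisions in expectation, while three or more agents need time exponential in $K$.

Section 2 collects two probabilistic tools, and Section 3 describes the algorithm and the noise. Section 4 studies the eventual outcome, and Section 5 the throughput before that outcome is reached. We discuss related work in Section 6 and conclude in Section 7.

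## 2. Preliminaries

Throughout, $0<p<1$ is fixed, $q=1-p$ and $\beta=p/(2-p)$. The letter $c$ denotes a positive constant that may change from line to line.

### 2.1 Contests

For a function $g$ on the nonnegative integers, let $Qg(n)=E[g(\mathrm{Bin}(n,q))]$.

**Definition 1.** A *contest* is the Markov chain that moves from $n\ge2$ to $\mathrm{Bin}(n,q)$ and stops at 0 or 1. We write $h(n)$ for the probability that it stops at 1 when started from $n$.

Thus $h(0)=0$, $h(1)=1$, $h(2)=1-\beta$, and $Qh(n)=h(n)$ for $n\ge2$. The following facts are standard. The bound $h(n)\ge q$ appears in Cigler and Faltings (2013), and the asymptotic formula is due to Bruss and O'Cinneide (1990).

**Lemma 1.** *We have $h(n)\ge q$ for $n\ge1$, and $|h(n+1)-h(n)|\le 1/(q(n+1))$ for $n\geq 0$. Moreover, $h(n)-\hat h(n)\to0$, where*
$$\hat h(x)=\sum_{j\in\mathbb Z}p\,xq^j e^{-xq^j}.$$
*The function $\hat h$ is continuous, satisfies $\hat h(qx)=\hat h(x)$, and has supremum less than 1.*

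*Proof.* A contest stops at 1 exactly when $n$ independent geometric lifetimes have a unique maximum. Hence $h(n)=\sum_{j\ge0}npq^j(1-q^j)^{n-1}$. For $n\ge2$, the expected number of maximal lifetimes is
$$\sum_{j\ge0}npq^j(1-q^{j+1})^{n-1}=h(n)/q.$$
This is at least 1, which gives the first bound. An additional lifetime affects uniqueness only if it is maximal, which gives the second.

The limit follows by dominated convergence after shifting $j$ by $\lfloor\log_{1/q}n\rfloor$. Finally,
$$1=\sum_{j\in\mathbb Z}\big(e^{-xq^{j+1}}-e^{-xq^j}\big)=\sum_{j\in\mathbb Z}e^{-xq^j}\big(e^{pxq^j}-1\big)>\hat h(x),$$
and the supremum is attained by continuity and periodicity. $\square$

For $p=\frac12$, the function $\hat h$ stays within $10^{-5}$ of $1/(2\ln2)\approx0.7213$ (see Kirschenhofer & Prodinger, 1996).

### 2.2 Drift

The *drift* of a process $Y_t$ is the expectation of $\Delta=Y_{t+1}-Y_t$ given the history up to time $t$. We use the following form of an argument of Hajek (1982).

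**Lemma 2.** *Let $\rho$ be a stopping time, $b$ a real number and $\lambda,d>0$. Suppose that at all times $t\ge t_0$, given the history,*
$$E[e^{\lambda|\Delta|}]\le2,\qquad \lambda E[\Delta^2e^{\lambda|\Delta|}]\le d,$$
*and that the drift is at most $-d$ whenever $t<\rho$ and $Y_t>b$. Then, for every $t\ge t_0$ such that $Y_{t_0}\le b+d(t-t_0)/2$,*
$$\Pr(\rho\ge t,\ Y_t\ge b+x)\le(2t+1)e^{-\lambda x}.$$

*Proof.* We have $e^v\le1+v+v^2e^{|v|}/2$. So $E[e^{\lambda\Delta}]\le e^{-\lambda d/2}$ whenever $t<\rho$ and $Y_t>b$. The numbers $e_t=E[e^{\lambda(Y_t-b)};\rho\ge t]$ therefore satisfy $e_{t+1}\le e^{-\lambda d/2}e_t+2$. Iterate and apply Markov's inequality. $\square$

We also use the inequality of McDiarmid (1989). If a function of $n$ independent variables changes by at most 2 when one variable changes, then it exceeds its mean by $x$ with probability at most $e^{-x^2/(2n)}$.

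## 3. Learning Algorithm

There are $N$ agents, $C\le N$ channels and a set $\mathcal K=\{0,\dots,K-1\}$ of signal values. Agent $i$ has a table $f_i:\mathcal K\to\{0,1,\dots,C\}$. Initially, every entry is a random channel. One step proceeds as follows:

1. A *true value* is drawn uniformly from $\mathcal K$.
2. Independently, each agent is *stray* with probability $\varepsilon$. A stray agent reads a fresh uniform value, and the others read the true value. Let $k_i$ be the reading of agent $i$.
3. If $f_i(k_i)>0$, she transmits on that channel. If she collides, she sets $f_i(k_i)=0$ with probability $p$.
4. If $f_i(k_i)=0$, she monitors a random channel. If it is free, she enters it in $f_i(k_i)$.

This is the constant back-off algorithm of Cigler and Faltings (2013) with the noise of their Section 6.2.4. Requiring a false reading to differ from the true value would only rescale $\varepsilon$ by $1-1/K$. For convenience, every agent tosses her back-off coin in every step and uses it only if she collides. The coin says *stay* with probability $q$.

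For $C=1$ we use the following terms. Agent $i$ *holds* $k$ if $f_i(k)=1$. We write $H_k$ for the set of holders of $k$, $n_k=|H_k|$, and $x_i$ for the fraction of values that agent $i$ holds. Each step is *silent*, a *success* or a *collision*. The number of stray agents in the step is $S$.

**Definition 2.** The *throughput* $\tau_t$ is the probability that the next step is a success, given the tables after $t$ steps.

Suppose that every value has one holder and the tables are frozen. A step then fails only if the holder of the true value is stray or some stray agent transmits. The throughput is thus at least $1-\varepsilon-\varepsilon\sum_ix_i=1-2\varepsilon$, for every $N$.

## 4. Convergence

Without noise, the algorithm converges to a correlated equilibrium whose Jain fairness index approaches 1 as $K$ grows. Noise changes the limit.

### 4.1 The Limit for $C\ge1$

**Theorem 3.** *Let $\varepsilon>0$. Almost surely, the algorithm reaches a state in which every table is constant, $C$ agents use distinct channels, and the others never transmit. It stays in this state, whose Jain index is $C/N$.*

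*Proof.* Such states are absorbing, and the chain is finite. It suffices to reach one of them from any state with positive probability. Every vector of readings is possible, so we may choose the readings, the coins and the monitored channels.

First let everyone read 0. Resolve each collision in favor of one agent, and let idle agents claim free channels. Repeating this produces actions $\alpha_i=f_i(0)$ with exactly one agent on each channel.

Now take any agent $i$ and value $k\ne0$. Let $i$ read $k$ while the others read 0. If $f_i(k)$ is a channel other than $\alpha_i$, then $i$ collides. Let only $i$ back off, and let the idle agents monitor that channel. We now have $f_i(k)\in\{0,\alpha_i\}$.

If $f_i(k)=0\ne\alpha_i$, then channel $\alpha_i$ is free. Let all idle agents claim it, and let all of them except $i$ back off in the next step. In all cases we have set $f_i(k)=\alpha_i$ and left the other entries as they were. We repeat this for all $i$ and $k$. $\square$

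For $C=1$ we call the final state a *monopoly*. How long does it take to get there?

### 4.2 Convergence for $C=1$, $N=2$

**Theorem 4.** *For two agents, one channel and any $\varepsilon>0$, the expected total number of collisions is exactly $K^2/(2pq)$. The expected number of steps before a monopoly is at least this number and at most $6K^2/(\varepsilon pq)$.*

*Proof.* Let $G=K(x_1-x_2)$, which is initially 0. A silent step adds one entry to each table and leaves $G$ unchanged. A collision changes $G$ by $+1$ or $-1$, each with probability $pq$. The monopolies are exactly the states with $|G|=K$.

Observed at collisions, $G$ is therefore a lazy simple random walk stopped at $\pm K$. The expected number of collisions that occur while $G=j$ is $(K-|j|)/(2pq)$. Summing over $j$ gives the first claim.

Let $r=K-|G|$, evaluated before each step. The same formula gives $E\sum_{\text{collisions}}1/r\le K/(pq)$. Consider the ratio $K\min(x_1,x_2)/r$, defined as 0 in a monopoly. It lies in $[0,1]$ and starts at 1. It rises by $1/r$ in a silent step and falls by at most $2/r$ in a collision. Hence
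$$\sum_{\text{silent steps}}1/r\le2\sum_{\text{collisions}}1/r.$$

When the first agent is stray, the two readings are independent. A step therefore fails with probability at least
$$\varepsilon\big(x_1x_2+(1-x_1)(1-x_2)\big)\ge\frac{\varepsilon}{2}\big(1-(x_1-x_2)^2\big)\ge\frac{\varepsilon r}{2K}.$$
So $\varepsilon/(2K)$ times the expected number of steps is at most $E\sum_{\text{failures}}1/r\le3K/(pq)$. $\square$

### 4.3 Convergence for $C=1$, $N\ge3$

**Theorem 5.** *Let $C=1$, and fix $N\ge3$ and $\varepsilon>0$. There is $c>0$ such that, for large $K$, the following holds with probability at least $1-e^{-cK}$. During the first $e^{cK}$ steps, no agent is ever the sole holder of more than $(1-c)K$ values.*

*Proof.* By a union bound it suffices to consider agent 1. Call $k$ a *defect* if $H_k\ne\{1\}$, and a *pair* if $H_k=\{1,j\}$ with $j\neq1$. Let $x$ be the fraction of defects. Give a value weight 0 if it is not a defect, weight 2 if its only holder is another agent, and weight 1 otherwise.

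Nothing changes in a step in which no defect is read. Two different defects are read with probability $O(x^2)$. Now condition on readings in which exactly one defect $k$ is read, by the set $R$ of agents. The transmitters are $H_k\cap R$, together with agent 1 if $1\notin R$. We claim that the total weight does not decrease in expectation.

- *Collision with $1\notin R$.* With probability $p$, agent 1 gives up her own value, which adds 1. The weight of $k$ falls by at most 1, and only if all its holders other than agent 1 back off. This has probability at most $p$.
- *Collision with $1\in R$.* Only $k$ can change, and its weight is 1. The weight falls only if $H_k$ becomes $\{1\}$, which requires $1\in H_k\subseteq R$. In that case each other singleton in $H_k$ is equally likely, and adds 1.
- *Silence.* Here $1\in R$ and $H_k\cap R=\emptyset$. Every value read by an agent outside $R$ gains 1. The weight of $k$ falls by at most 1. It falls only if $H_k=\emptyset$ and $R=\{1\}$, or if $H_k$ is a singleton. In both cases some agent is outside $R$.

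Assume $x\le\frac12$ and $K\ge4N$, and put $\pi=(\varepsilon/4)^N$. With probability at least $\pi/K$, a given agent reads $k$ and the others read distinct non-defects. We choose the given agent as follows.

- If $1\notin H_k$, we take agent 1. The step is silent, and the weight rises by at least $N-2\ge1$.
- If $1\in H_k$ and $|H_k|\ge3$, we take another holder. The weight rises by $p$ in expectation.
- If $k$ is a pair $\{1,j\}$, we take $j$. The pair disappears with probability $p$.

Let $Y$ be the total weight minus $\eta$ times the number of pairs, where $\eta=\pi p/(2N^2)$. A given defect is read with probability at most $N/K$, and a step creates at most $N$ pairs. So each defect that is not a pair contributes at least $\pi p/(2K)$ to the drift of $Y$. When the only defect read is a pair, no pair is created. So each pair contributes at least $\eta\pi p/K$.

The drift of $Y$ is thus at least $cx-O(x^2)$, and $Kx/2\le Y\le2Kx$. For a small constant $x_0$, the drift is at least a positive constant whenever $x_0K/2\le Y\le x_0K$. Initially $Y=K$, and the increments are bounded. Apply Lemma 2 to $-Y$, with a small constant $\lambda$ and with $\rho$ the first time that $Y<x_0K/2$. This gives $\Pr(\rho\le t)\le(t+1)^2e^{-cK}$. Before $\rho$ we have $x\ge x_0/4$. $\square$

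## 5. Throughput

By Theorem 5, the limit need not describe what the agents experience for a very long time. We now find the throughput during that time. Let $C=1$ and
$$a=N\varepsilon,\qquad \ell=\ln N,\qquad \sigma=h(N),\qquad a_c=\Big(1-\frac p2\Big)\sigma=\frac{\sigma}{1+\beta}.$$

**Theorem 6.** *For every $\delta>0$ there is $M=M(p,\delta)$ such that the following holds for all $N\ge M$, $K\ge N$ and $0<\varepsilon\le\frac12$. Put $T=\exp\big(K/((1+a)^2\ell^3)\big)$. With probability at least $1-M/T$,*
$$\left|\tau_t-\min\Big\{1,\frac{a_c}{N\varepsilon}\Big\}\right|\le\delta\qquad\text{for all } t \text{ with } MK\ln N\le t\le T.$$

The horizon $T$ is super-polynomial in $K$ whenever $N\varepsilon$ is bounded. If $K\ge N^3$, it is super-polynomial for every $\varepsilon$.

We prove the theorem in four steps:

1. For bounded $a$, we compute the drift of averages over the signal values (Lemma 7).
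2. We show that few contests approach their end at the same time (Lemma 8).
3. We construct three potentials that hold the throughput at the stated level (Lemmas 9 and 10).
4. We show that the throughput is small when $a$ is large (Lemma 11).

We take $N$ large throughout. By Lemma 1, $\sigma$ is then bounded away from 0 and 1. Write $\langle g\rangle=\frac1K\sum_kg(n_k)$. Let $z$ and $\theta$ be the fractions of values with no holder and with one holder, and let $u=\langle n\rangle/N$. The expected number of stray agents who transmit is $\varepsilon\sum_ix_i=au$. Finally, let $s_i$ be the probability that no agent other than $i$ transmits.

### 5.1 Throughput for Bounded $N\varepsilon$

In this subsection $a\le A$ for a constant $A$, on which other constants may depend. Put $B=\ell^4$. Let $y$ be the fraction of values with $2\le n_k\le B$, and let $D=z+u+y$.

**Lemma 7.** *Suppose that $g(n+1)-g(n)=O(1/(n+1))$ and $g(N)-g(0)=O(1)$. The drift of $K\langle g\rangle$ is*
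$$z[g(N)-g(0)]+a\theta z[g(2)-g(1)]+a\theta pu[g(0)-g(1)]+\big\langle(Qg-g)\mathbf 1_{n\ge2}\big\rangle+O\big((z+u)D+1/B\big).$$

*Proof.* Any two values of $g$ differ by $O(\ell)$. Errors of order $\ell/N$ or $1/K$ are absorbed in $1/B$. We first apply the updates of the agents who are not stray. They affect only the true value, which has $n$ holders, say.

If $n=0$, the step is silent with probability $1-O(u)$, and the count then becomes $N-S$. Replacing $N-S$ by $N$ costs $O(E[S/(N-S+1)])=O(\varepsilon)$. This gives the first term.

If $n=1$, we may neglect the event that the holder $i$ is stray. She then backs off with probability
$$p\Big(1-\prod_{j\ne i}(1-\varepsilon x_j)\Big)=pau+O(u^2+\varepsilon).$$
This gives the third term.

If $n\ge2$, then with probability at least $1-2\varepsilon$ two holders are not stray, and there is a collision. Let $X\sim\mathrm{Bin}(n,q)$ count the holders whose coins say stay. The new count lies between $X$ and $X$ plus the number of stray holders. The latter number is independent of $X$, so replacing the new count by $X$ costs $O(n\varepsilon E[1/(X+1)])=O(\varepsilon)$. This gives the fourth term.

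Next we apply the updates of the stray agents, one at a time. In expectation, $O(1/K)$ of them read the true value or share a reading with another stray agent. Each update changes $g$ by $O(1)$. We may therefore evaluate all these updates at the old counts.

Stray back-offs contribute $O\big(\frac{\varepsilon}{K}\sum_{k:n_k\ge1}n_k\cdot\frac1{n_k}\big)=O(\varepsilon)$. Stray claims contribute
$$\sum_i s_i\,\frac{\varepsilon}{K}\sum_{k:\,i\notin H_k}\big(g(n_k+1)-g(n_k)\big).$$
Here $s_i=z+O(zu+\theta_i+\varepsilon)$, where $\theta_i$ is the fraction of values held only by $i$. Since $\sum_i\theta_i\le1$, the sum equals
$$z\,\frac{\varepsilon}{K}\sum_{k:n_k<N}(N-n_k)\big(g(n_k+1)-g(n_k)\big)+O(zu+\varepsilon).$$
The values with $n_k=1$ give the second term, and the others contribute $O(z(z+y+1/B))$. $\square$

If many contests ended together, their restarts would arrive in a burst and the error term in Lemma 7 would matter. The random order of the signal values prevents this. Put $\Lambda=\log_{1/q}N$ and $t_0=\lfloor K\Lambda/4\rfloor$.

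**Definition 3.** Given a sequence $\xi_N\to0$, call a value $k$ *exceptional* if $B<n_k\le B^3$, or if $n_k>B^3$ and $|h(n_k)-\sigma|>\xi_N$. A state is *regular* if at most $K\ell^{-1/3}$ values are exceptional.

**Lemma 8.** *For a suitable sequence $\xi_N$ and every $t$, the state at time $t$ is regular with probability at least $1-e^{-cK/\ell^2}$. With the same probability, at time $t_0$ all but $K\ell^{-1/3}$ values satisfy $B^3<n_k\le2N^{7/8}$.*

*Proof.* A *visit* to $k$ is a step whose true value is $k$. A *restart* of $k$ is a silent visit; time 0 also counts as a restart. The *age* of $k$ is the number of visits since its last restart.

Consider the window formed by the last $\min(t,\lceil4K\Lambda\rceil)$ steps, and let $v_k$ be the number of visits to $k$ in it. For $j\le v_k$, let $m_{k,j}$ be the number of agents whose coins said stay at each of the last $j$ visits. Given the true values, $m_{k,j}\sim\mathrm{Bin}(N,q^j)$. An agent is *disturbed at $k$* if, in the window, she was stray during a visit to $k$ or read $k$ while stray. Call $k$ *typical* if

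- (a) $|v_k-Ev_k|\le\Lambda/9$;
- (b) $|m_{k,j}-Nq^j|\le\ell\sqrt{Nq^j}$ for all $j\le v_k$;
- (c) at most $\ell^2$ agents are disturbed at $k$.

By Chebyshev's inequality and a union bound over $O(\ell)$ indices $j$, a value violates (a) or (b) with probability $O(1/\ell)$. Changing the true value and the coins of one step affects these conditions for at most two values, so McDiarmid's inequality applies. By a Chernoff bound, the window contains $O(K\ell)$ stray readings except with probability $e^{-cK\ell}$. Each causes at most two disturbances, so $O(K/\ell)$ values violate (c). Altogether, all but $O(K\ell^{-1/2})$ values are typical with probability $1-e^{-cK/\ell^2}$.

Let $k$ be typical. Suppose first that the window does not start at time 0 and contains no restart of $k$. Then $v_k\ge3\Lambda$, so $m_{k,v_k}=0$ by (b). Two undisturbed holders at time $t$ would have collided and stayed at every visit in the window, which is impossible. Hence $n_k\le\ell^2+1\le B$.

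Otherwise, let $j$ be the age of $k$. All undisturbed agents held $k$ just after the last restart. As long as two of them hold it, every visit is a collision, and exactly those whose coins say stay keep it. Once at most one is left, no other gains it. Therefore
$$|n_k-m_{k,j}|\le\ell^2+1.\tag{1}$$
If $n_k>B$, then (b) and (1) give $Nq^j\ge B/2$ and $n_k=Nq^j(1+O(1/\ell))$. By Lemma 1,
$$h(n_k)=\hat h(Nq^j)+o(1)=\sigma+o(1)$$
uniformly. This defines $\xi_N$.

If also $n_k\le B^3$, then the age lies in $I=\{j:B/2\le Nq^j\le2B^3\}$. This set has $O(\ln\ell)$ elements, all greater than $\Lambda/2$. Let $v_k'$ count the visits to $k$ in the last $\min(t,t_0)$ steps. The age can lie in $I$ only if $v_k'>\Lambda/2$, or if $t>t_0$ and $v_k'$ plus the age at time $t-t_0$ lies in $I$.

Condition on the history before these steps. The first event has probability $O(1/\ell)$. The second has probability $O(\ell^{-1/2}\ln\ell)$, because $\mathrm{Bin}(t_0,1/K)$ takes each value with probability $O(\ell^{-1/2})$. By McDiarmid's inequality, one of the two events occurs for only $O(K\ell^{-1/2}\ln\ell)$ values, with probability $1-e^{-cK/\ell^2}$. This proves the first claim.

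At time $t_0$, a typical value has $\Lambda/8\le v_k\le\Lambda/2$. By (b) and (c), two undisturbed agents have stayed at every visit, so there has been no restart since time 0. The second claim now follows from (b) and (1) with $j=v_k$. $\square$

We now define the potentials. Let $\gamma=(1-\sigma)/8$ and $\ln^+n=\ln\max(n,1)$. Let $\chi(n)$ equal 1 for $n\le B$, equal $2-\ln n/\ln B$ for $B\le n\le B^2$, and equal 0 beyond $B^2$. Put $\varphi(n)=\chi(n)\big(1-h(n)+\gamma\ln^+n\big)$ and
$$\Psi=\frac{\langle h\rangle-\sigma-a_cu}{1-\sigma},\qquad W=\frac{\langle\ln(n+1)\rangle}{\ell},\qquad \Phi=\langle\varphi\rangle+(a_c+2\gamma)u.$$
The potential $\Psi$ tracks the throughput, $W$ measures how far the contests are from ending, and $\Phi$ controls the error terms.

**Lemma 9.** *In a regular state, both $\Psi$ and the throughput equal $\theta+O(D)+o(1)$, and $cD\le\Phi=O((D+\ell^{-1/3})\ln\ell)$. Moreover,*
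$$\operatorname{drift}(K\Psi)=\frac{(a_c-a\theta)(\beta z+pu)}{1-\sigma}+O\big((z+u)D+1/B\big),\tag{2}$$
$$\operatorname{drift}(KW)\le-c(1-\theta)/\ell+O(z+u+1/B),\tag{3}$$
$$\operatorname{drift}(K\Phi)\le-cD+O(D^2+\ell^{-1/4})\qquad\text{if } a\theta\le a_c+\gamma.\tag{4}$$

*Proof.* A visit succeeds with probability at least $1-\varepsilon-au$ if $n_k=1$, and at most $2\varepsilon$ if $n_k\ge2$. This gives the estimate of the throughput. The estimates of $\Psi$ and $\Phi$ follow directly from Definition 3.

Lemma 7 applies to $h$, $n/N$, $\ln(n+1)/\ell$ and $\varphi$. Up to its error term, the drift of $K\langle h\rangle$ is $z(\sigma-a\theta\beta)-a\theta pu$, and the drift of $Ku$ is $z-pu$. Since $\sigma-a_c=\beta a_c$, we obtain (2).

For $n\ge2$ and $X\sim\mathrm{Bin}(n,q)$, Jensen's inequality gives
$$E\ln(X+1)-\ln(n+1)\le-\frac{2p}3,\qquad E\ln^+X-\ln n\le\ln\Big(q+\frac{p^n}{n}\Big)\le-\frac p2.$$
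The first bound gives (3).

For (4), note that $\varphi(0)=1$, $\varphi(1)=\varphi(N)=0$ and $\varphi(2)=\beta+\gamma\ln2$. The coefficient of $z$ in the drift is
$$a_c+2\gamma-1+a\theta(\beta+\gamma\ln2)\le\sigma-1+4\gamma=-4\gamma.$$
The coefficient of $pu$ is $a\theta-a_c-2\gamma\le-\gamma$. The values with $2\le n_k\le B$ contribute at most $-\gamma py/2$, by $Qh=h$ and the second bound above.

Since $0\le\varphi=O(\ln\ell)$, the values with $B<n_k\le B^3$ contribute $O(\ell^{-1/3}\ln\ell)$. For $n>B^3$, Chebyshev's inequality gives $\Pr(X<B^2)=O(B^{-3})$, so the remaining values contribute $O(B^{-3}\ln\ell)$. $\square$

**Lemma 10.** *For every constant $A$, Theorem 6 holds for $a\le A$, with $M$ depending also on $A$.*

*Proof.* Let $\theta^*=\min\{1,a_c/a\}$. We may assume that $5A\delta\le\gamma$, and it suffices to obtain an error of $6\delta$. Put $\Psi^\pm=\Psi\pm\eta W$, where the constant $\eta>0$ is sufficiently small in terms of $p$, $A$ and $\delta$. In a regular state with $\Phi\le\eta$ we have $D=O(\eta)$. In such a state $\Psi^+$, $\Psi^-$ and the throughput are all within $\delta$ of $\theta$.

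Let $\rho$ be the first time $t\ge t_0$ at which one of the following occurs:

- the state is not regular;
- $\Phi>\eta$;
- $\theta^*<1-5\delta$ and $\Psi^+>\theta^*+3\delta$.

For $t_0\le t<\rho$ we have $\theta\le\theta^*+5\delta$, and hence $a\theta\le a_c+\gamma$. Three drift bounds hold at these times.

1. If $\Phi>\eta/2$, then $D\ge c/\ln\ell$. By (4), the drift of $K\Phi$ is at most $-c/\ell$.
2. If $\theta^*<1-5\delta$ and $\Psi^+>\theta^*+2\delta$, then $\theta^*+\delta\le\theta\le1-\delta$, so $a_c-a\theta\le-a_c\delta$. The main term of (2) absorbs all terms of order $\eta(z+u)$. By (3), the drift of $K\Psi^+$ is at most $-c/\ell$.
3. If $\Psi^-<\theta^*-2\delta$, then $\theta\le\theta^*-\delta$, so $a_c-a\theta\ge a_c\delta$ and $1-\theta\ge\delta$. In the same way, the drift of $-K\Psi^-$ is at most $-c/\ell$.

Each of the three processes changes by $O(\ln\ell+S)$ in a step, and $S$ is binomial with mean at most $A$. So Lemma 2 applies with $d=c/\ell$ and $\lambda=\ell^{-2}$.

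Condition on a history up to time $t_0$ that satisfies the second claim of Lemma 8. At that time $\Phi=o(1)$ and $\theta=o(1)$, so either $\rho=t_0$ through irregularity, or $\Phi\le\eta/2$ and $\Psi^+\le\theta^*+2\delta$. Bounds 1 and 2, together with Lemma 8, give
$$\Pr(\rho\le T)=O\big(T^2e^{-cK/\ell^2}\big).$$

Since $\Psi^-$ is bounded, the starting condition of Lemma 2 holds for $-K\Psi^-$ at all $t\ge MK\ell$, if $M$ is large. By bound 3, outside another event of probability $O(T^2e^{-cK/\ell^2})$, we have $\Psi^-\ge\theta^*-3\delta$ for all such $t\le T$. At these times $\theta^*-4\delta\le\theta\le\theta^*+5\delta$. Finally, $T^2e^{-cK/\ell^2}\le1/T$ for large $N$. $\square$

### 5.2 Throughput for Large $N\varepsilon$

It is not clear a priori that more noise lowers the throughput, so the remaining range needs its own argument.

**Lemma 11.** *For every $0<\delta\le\frac1{10}$ there is $A$ such that, if $a\ge A$ and $\varepsilon\le\frac12$, then with probability $1-O(1/T)$ we have $\tau_t\le7\delta$ for all $t\le T$.*

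*Proof.* Constants in this proof may depend on $p$ and $\delta$, but not on $a$. Let $\mu=au=\varepsilon\langle n\rangle$ and $n_0=\lceil4\ln(1/\delta)\rceil$, and let $V$ be the fraction of values with $n_k\le n_0$.

Given the true value $k$, the number $X$ of transmitters is a sum of independent indicators, with mean $(1-\varepsilon)n_k+\mu$. Since $\Pr(X=1)\le2E[2^{-X}]\le2e^{-EX/2}$,
$$\tau\le2e^{-\mu/2}V+2\delta.\tag{5}$$

Let $g(n)=1-1/\ln(n+3)$ and $\zeta(z)=\min(z/z_0,1)$, where the constant $z_0\le\delta/2$ is chosen below. Define
$$Z=V-\delta\mu+\frac\delta4\big(\langle g\rangle-\zeta(z)\big).$$
Initially $Z\le\delta$. While $Z\le2\delta$ we have $V\le\delta(\frac94+\mu)$, and (5) gives $\tau\le7\delta$. We will show that the drift of $KZ$ is at most $-c/\ell^2$ whenever $\delta<Z\le2\delta$.

In this range $\frac34\delta\le V-\delta\mu\le\frac94\delta$, so $\mu\le1/\delta$. Also $\langle n\rangle\ge2$, since otherwise $V\ge\frac35$ and $\mu\le1$. Hence $\varepsilon\le\mu/2$.

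*Silent steps.* Let $s$ be their probability. In such a step $V$ does not rise, $K\mu$ rises by $a$, and $K\langle g\rangle$ rises by at most $1+S$. Moreover, $Kz$ falls by at most $1+S_0$, where $S_0$ counts the stray agents who read a value with no holder. Since $\sum_is_i=Ns+\tau$,
$$E[S;\text{silent}]\le as+\varepsilon,\qquad E[S_0;\text{silent}]\le z(as+\varepsilon).$$
For $z'\le z$ we have $\zeta(z)-\zeta(z')\le(z-z')/\max(z,z_0)$. If $a\ge1+1/z_0$, silent steps therefore contribute at most
$$-\delta as+\tfrac\delta4\big(s+s/z_0+2as+2\varepsilon\big)\le-\delta as/4+\mu.$$

*Collisions.* Here neither $\langle g\rangle$ nor $-\zeta(z)$ rises. The term $-\delta\mu$ contributes at most $\delta\varepsilon\langle n\rangle\le\mu$. Values other than the true one enter $V$ only through stray transmitters, which contributes at most $\mu$.

Suppose the true value has $n\ge2$ holders. It enters $V$ with probability at most $\Pr(\mathrm{Bin}(n,q)\le n_0)$, which decays exponentially in $n$. With probability at least $c$, at least $\max(2,pn/4)$ holders are not stray and have coins that say back off. In that case $g$ falls by at least $c/\ln^2(n+3)$. So there is a constant $n_1\ge n_0$, independent of $z_0$, such that these two effects sum to at most $-c/\ell^2$ for $n>n_1$.

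Let $y_1$ and $y_2$ be the fractions of values with $2\le n_k\le n_1$ and with $n_k>n_1$. Let $F$ be the probability that the true value has holders and loses all of them. Altogether,
$$\operatorname{drift}(KZ)\le-\frac{\delta as}4+3\mu+y_1-\frac{cy_2}{\ell^2}-\frac{\delta F}{4z_0}\mathbf 1_{z\le z_0/2}.\tag{6}$$

Suppose first that $z\le z_0/2$. Then $\theta+y_1\ge V-z\ge\delta/2$, and
$$F\ge\theta\,\frac p2\big(1-e^{-(\mu-\varepsilon)}\big)+y_1\Big(\frac p2\Big)^{n_1}\ge c(\theta\mu+y_1)\ge c(\mu+y_1).$$
The constants here do not depend on $z_0$. We can therefore choose $z_0$ so that the last term of (6) is at most $-4(\mu+y_1)$. Since $\mu+y_1+y_2\ge\delta\mu+1-V\ge\frac12$, the drift is at most $-c/\ell^2$.

Suppose now that $z>z_0/2$. Then
$$s\ge z\prod_i(1-\varepsilon x_i)\ge ze^{-2\mu}\ge z_0e^{-2/\delta}/2.$$
For large $A$, the right-hand side of (6) is at most $-1$.

The increments of $KZ$ are $O(a+S)$. Apply Lemma 2 with $\lambda=c/(a\ell)^2$ and with $\rho$ the first time that $Z>2\delta$. We get $\Pr(\rho\le T)=O\big(T^2e^{-cK/(a\ell)^2}\big)=O(1/T)$. $\square$

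We can now prove Theorem 6. Apply Lemma 11 with $\min(\delta/7,1/10)$ in place of $\delta$, and increase its constant $A$ to at least $1/\delta$. For $a\ge A$, both $\tau_t$ and $a_c/a$ lie in $[0,\delta]$. Lemma 10 covers $a\le A$. This completes the proof.

### 5.3 The Size of the Threshold

For $p=\frac12$ we have $a_c\approx3/(8\ln2)\approx0.541$. In a large population, one misreading per step lowers the throughput to about 54%. Above about 1.47 misreadings per step, the throughput is below the $1/e$ of slotted ALOHA. For fixed $\varepsilon$ it tends to zero as $N$ grows.

For $N=32$, the formula puts the threshold at $\varepsilon\approx0.017$, while Cigler and Faltings (2013) report a drop at $\varepsilon=0.1$. This comparison is only indicative. Theorem 6 is asymptotic, and we have neither estimated $M$ nor run simulations.

## 6. Related Work

The closest work is that of Cigler and Faltings (2013). They prove convergence and fairness for an exact signal, and study a noisy one by simulation. Danassis and Faltings (2019) slightly sharpen the convergence bound and add a monitoring scheme that makes the rule approximately rational. Their analysis also assumes a commonly observed signal. We know of no earlier theorem about this algorithm under reading errors.

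Several medium access protocols learn a collision-free periodic schedule in a similar way. Lee and Walrand (2008) simulate such a protocol under sensing errors and clock drift. Fang, Malone, Duffy, and Leith (2013) simulate theirs under transmission errors. Dester (2026) derives limit laws for the time to acquire a schedule, assuming synchronized nodes and reliable feedback.

Zhang, Combes, and Yang (2026) study symmetry breaking when the channel feedback is noisy, and bound how fast the error probability can decay. In our setting the feedback is exact, and the agents disagree about which table entry it refers to. Combes, Mathieu, and Bonald (2026) analyze a different kind of metastability, in exponential back-off without a signal.

The function $h$ is the probability of a unique maximum in a geometric sample (Bruss & O'Cinneide, 1990; Eisenberg, Stengle, & Strang, 1993; Kirschenhofer & Prodinger, 1996). It does not converge, so the critical value $a_c$ oscillates slightly with $\log N$.

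The count of restarts in Section 1 borrows the idea of a reproduction number from epidemiology, where the endemic susceptible fraction is the reciprocal of that number (Hethcote, 2000). The proof of Theorem 4 resembles the random-walk analysis of 2-SAT by Papadimitriou (1991). Theorem 3 recalls the observation of Rubinstein (1989) that almost common knowledge can lead to very different play than common knowledge.

## 7. Conclusions

We studied anti-coordination learning with a signal that is only nearly common. On one channel, a large population keeps almost full throughput up to $(1-p/2)h(N)$ misreadings per step. Beyond that point the restarts sustain themselves, and the throughput is inversely proportional to the noise. Since frozen tables lose at most $2\varepsilon$, the collapse is due to the way the agents react to errors.

We also showed that any noise eventually leads to an allocation that ignores the signal. On one channel this takes quadratic time for two agents and at least exponential time for three or more.

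Theorem 6 concerns one channel, a constant back-off probability and the standard initial tables. Several channels and back-off probabilities that depend on the table remain open. Theorem 5 rules out a near-monopoly for an exponential time, but does not show that the Jain index stays close to 1 during that time. Finally, the count of restarts suggests that agents should claim a free channel with a small probability instead of with certainty. It would be useful to know whether such a rule can keep both throughput and fairness at a constant noise level.
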